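# Learning Probabilistic Tree Adjoining Grammars from Unlabelled Brackets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask whether the derivation trees of a probabilistic Tree Adjoining Grammar (TAG) can be recovered from sentences that are bracketed but otherwise unannotated. Clark (2021a), building on Clark and Fijalkow (2020), gives a strong learner for a TAG-equivalent formalism: from a sample of derived trees it converges to the correct productions and parameters. It needs every nonterminal to have an *anchor*, a terminal that nothing else produces. For the nonterminals that carry out adjunction, an anchor is a label on an internal node. The categories responsible for movement must therefore already be named in the input, and Clark remarks that it is unclear what these labels should be.

We show that the labels can be dispensed with. Under four rank conditions, bracketed sentences determine the grammar up to a change of basis of its nonterminals, and so determine exactly the distribution over the shapes of its derivation trees. The grammar can be computed by linear algebra from counts of subtrees of bounded size, with polynomial bounds on time and data. The conditions hold for almost every grammar in a wide range of sizes, even when the adjoining nonterminals leave no lexical trace and far outnumber the words. If there are anchors after all, we obtain strong learning with a finite sample bound and no restriction on ambiguity.

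The main limitation is that many sparse grammars fail our conditions, so our class does not contain Clark's.

## 2 Definitions

We introduce the objects informally here; the appendix has the details and all proofs. The data are binary trees with leaves labelled from $\Sigma^{(0)}$ and internal nodes labelled from $\Sigma^{(2)}$. The case of most interest is $\Sigma^{(2)}=\{f\}$, where a tree is just a bracketed sentence. The *size* of a tree is its number of internal nodes.

We use the grammars of Clark (2021a). There is a start symbol $S$, a set $V^{(0)}$ of $n$ further nonterminals of rank 0, and a set $V^{(2)}$ of $m$ nonterminals of rank 2. A nonterminal of rank 0 derives a tree. One of rank 2 derives a *stub*, a tree in which one node, the *foot*, has two gaps $x,x$ as its daughters. Throughout, $A\in V^{(0)}\cup\{S\}$, $B,C\in V^{(0)}$ and $F,G,H\in V^{(2)}$.

| Type | Productions |
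|---|---|
| Lexical | $A\to a$ and $F\to f(x,x)$ |
| Substitution | $A\to F(B,C)$ |
| Left adjunction of $B$ | $F\to G(B,H(x,x))$ |
| Right adjunction of $B$ | $F\to G(H(x,x),B)$ |

The last three types are called *branching*. A subtree is a *constituent* of a derivation if it is the yield of a nonterminal of rank 0. Brackets do not reveal the constituents. For example, $f(a,f(b,c))$ can be derived in either of these ways, followed by lexical productions:

$$S\Rightarrow G(B',C')\Rightarrow G(B',H(B,C)),\qquad S\Rightarrow F(B,C)\Rightarrow G(B',H(B,C)).$$

Only in the first is $f(b,c)$ a constituent.

The *shape* of a derivation tree is what remains when we erase its nonterminals but keep its terminals and the type of each production. A *change of basis* replaces the nonterminals of each rank, other than $S$, by invertible linear combinations of them. It preserves the probability of every shape. If all possible productions have positive parameters, they still do after any change of basis near the identity, so without anchors this much indeterminacy is unavoidable.

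Our main tool is the *sister matrix*

$$M(s,t)=\text{the expected number of nodes with left subtree } s \text{ and right subtree } t.$$

## 3 Structural conditions

Fix $d\ge1$, and let $T$ be the set of trees of size at most $d$. With each $B$ we associate three functions on $T$:

- $Y_B(t)$ is the weight with which $B$ derives $t$.
- $L_B(t)$ is the weight of the contexts in which $B$ is left adjoined and has sister $t$.
- $R_B(t)$ is the same for right adjunction.

These are the rows of matrices $Y$, $L$ and $R$. In any derivation, at least one daughter of each internal node is a constituent. It follows that for every grammar there is an $n\times n$ matrix $D$ with

$$M=Y^\top DY+Y^\top L+R^\top Y. \tag{1}$$

So $M$ has rank at most $2n$, however large $m$ and $d$ are.

**Definition 3.1.** *A grammar is sister independent if the $3n$ rows of $Y$, $L$ and $R$ are linearly independent.*

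For such a grammar, writing $\mathrm{row}$ for the row space, we have

$$\mathrm{row}(Y)=\mathrm{row}(M)\cap\mathrm{row}(M^\top). \tag{2}$$

The left side describes the hidden constituents, and the right side is observable. Three more conditions take us from here to the productions.

**Definition 3.2.** *A grammar with parameters $\theta$ is lexically independent if the matrix $\Lambda[B,a]=\theta(B\to a)$ has rank $n$.*

This holds if every $B$ has an anchor word. It asks nothing of the internal labels.

**Definition 3.3.** *A grammar is head independent if the matrix $\Theta[(A,B,C),F]=\theta(A\to F(B,C))$ has rank $m$.*

For the last condition, call a pair $\gamma=(\text{left},B)$ or $(\text{right},B)$ a *connective*, and abbreviate an adjunction production as $F\to G\gamma H$. These productions, with the lexical ones of rank 2, form a context-free grammar of *spine words* $f_0\gamma_1f_1\cdots\gamma_kf_k$. Such a word has size $k+1$. Let $W$ be the set of spine words of size at most $d$. For $w\in W$, let $J_F(w)$ be the weight with which $F$ derives $w$, and put

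$$Z_{G\gamma H}(w)=\sum_{w=u\gamma v}J_G(u)J_H(v).$$

**Definition 3.4.** *A grammar is product independent if the $2nm^2$ rows of $Z$ are linearly independent.*

A grammar is *independent at size $d$* if it satisfies all four conditions. It is *anchored at rank $k$* if each nonterminal in $V^{(k)}$ has a lexical production whose terminal occurs in no other production.

The sample bound depends on a number $K\ge 2$ that bounds all of the following:

- $|\Sigma|$, $n$ and $m$;
- the second moment of the number of nodes in a derived tree;
- the nonzero parameters and their reciprocals;
- the reciprocals of the least singular values of $\Lambda$, $\Theta$, $J$, $Z$ and the stacked matrix $[Y;L;R]$.

**Theorem 3.5.** *Let $\mathcal G$ be a probabilistic grammar of finite expected size that is independent at size $d$.*

1. *Any probabilistic grammar with the same distribution over derived trees, and no more nonterminals of either rank, is a change of basis of $\mathcal G$. In particular it has the same distribution over shapes.*
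2. *There is a constant $c$, depending only on $d$, with the following property. For $\epsilon,\delta\in(0,1)$, given $N\ge K^c/(\epsilon\delta)^2$ independently sampled trees, Algorithm A returns with probability at least $1-\delta$ a real-weighted grammar whose parameters, after a change of basis, are all within $\epsilon$ of those of $\mathcal G$. For fixed $d$ it runs in polynomial time.*
3. *If $\mathcal G$ is known to be anchored at rank $k$, the change of basis at that rank can be taken to be a renaming. If this is so at both ranks, the output is isomorphic to $\mathcal G$.*

**Theorem 3.6.** *Let $n\ge2$ and $2\lceil\sqrt{2n}\,\rceil<m\le n^3$. Fix a set of productions containing all the branching productions, a lexical production for each nonterminal of rank 2, and productions $B_i\to b_i$, where $V^{(0)}=\{B_1,\dots,B_n\}$ and the $b_i$ are distinct. Among the assignments of probabilities to these productions that give finite expected size, all but a set of Lebesgue measure zero are independent at size 11.*

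Thus $n$ words and a single internal label are enough, and the learner never needs to count a subtree with more than 24 leaves.

## 4 Discussion

The closest work is Clark (2021a), from which we take the formalism, the parameterisation and the learning model. That result is asymptotic, and requires anchors at both ranks as well as local unambiguity. None of the grammars of Theorem 3.6 is locally unambiguous, because each of their trees has a derivation with no adjunction. Clark (2021b) strongly learns some multiple context-free grammars from strings, again asymptotically and with anchors. Kasprzik and Yoshinaka (2011) learn simple context-free tree grammars weakly. Chiang and Bikel (2002) use EM to recover hidden derivations from treebank trees, without a guarantee of correctness.

Learning from brackets is well studied for context-free grammars (Sakakibara, 1992; Fisman et al., 2023). Recovery up to a change of basis, with bounds in terms of singular values, is the usual form of spectral results in that setting (Bailly et al., 2010; Cohen et al., 2014). There the bracketing is itself the shape of the derivation, and the matrix of contexts against subtrees has finite rank. For TAGs the shape is hidden and that matrix can have infinite rank. Hsu et al. (2012) deal with hidden shapes for restricted context-free and dependency models, by a different method.

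That a spine continues into only one daughter is a familiar property of these formalisms (Vijay-Shanker and Weir, 1994; Fujiyoshi and Kasai, 2000). As far as we know, its consequences (1) and (2) are new. The use of anchors to fix a basis comes from separable matrix factorisation (Arora et al., 2012; Gillis and Vavasis, 2014), which Cohen and Collins (2014) applied to grammars. Proving a generic statement from a single example is also standard (Allman et al., 2009).

Our conditions are demanding in their own way. Every $B$ must adjoin on both sides, and every $F$ must head some substitution. Sister independence also forces $m\ge\sqrt{2n}$ (Section 8), so the lower limit in Theorem 3.6 is of the right order for this method. The exponent $c$ is large, and we give no bound on $K$ for a typical grammar. Within these limits, the frequencies of bracketings are enough to show where adjunction takes place, and anchors serve only to name the categories.

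# Appendix

We write $\mathbf 1$ for an identity matrix and $X^+$ for the pseudoinverse of $X$. Matrix norms are spectral norms.

## 5 Probabilistic grammars

### 5.1 Derivations and weights

A derivation tree has its nodes labelled by productions, with one daughter for each nonterminal on the right hand side. The yield of a lexical node is its right hand side. The yield of a branching node is the yield of its first daughter, with the two gaps filled by the yields of the other two daughters.

A weighted grammar gives each production a real parameter $\theta(\pi)$, which is zero for absent productions. The weight of a derivation is the product of its parameters. A *context* of a nonterminal $X$ is a derivation from $S$ with one subderivation from $X$ removed, and is weighted in the same way. We define $Y_A(t)$ to be the total weight of derivations of $t$ from $A$.

A probabilistic grammar has probabilities $p(\pi)$ summing to 1 for each left hand side. We assume that the expected size is finite and that every symbol is used with positive probability. The derivation is then a subcritical branching process with bounded offspring, so its size has a finite second moment. Write $\mathbb P(t)=Y_S(t)$, and $\mathbb E(\cdot)$ for the expected number of occurrences of a symbol or production.

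Except in Section 8, the target has Clark's bottom-up parameters: if $X_1,\dots,X_j$ are the nonterminals on the right of $\pi$, then

$$\theta(\pi)=\mathbb E(\pi)\big/\textstyle\prod_i\mathbb E(X_i).$$

With these parameters the derivations from $X$ have total weight $\mathbb E(X)$, and the contexts of $X$ have total weight 1.

We also allow trees whose leaves are in $V^{(0)}$. For these, $Y_A(t)$ is the weight of the derivations that leave those nonterminals unexpanded. The spine word $f_0\gamma_1\cdots\gamma_kf_k$ denotes the stub with foot $f_k$ in which $f_{i-1}$ has $f_i$ as one daughter and the leaf named by $\gamma_i$, on the side named by $\gamma_i$, as the other. A constituent contains no gap, so in a derivation of this stub every nonterminal of rank 0 is an unexpanded leaf. Hence $F$ derives the stub with weight $J_F(w)$. We write $w[B,C]$ for the stub with its gaps filled by $B$ and $C$.

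### 5.2 Change of basis

Let $Q_0,Q_2$ be invertible matrices indexed by $V^{(0)},V^{(2)}$. Let $Q$ be block diagonal with these blocks and $Q[S,S]=1$. Fix a type of production, and its terminal if it has one, and regard its parameters as an array $\theta(X;X_1,\dots,X_j)$. Define

$$\theta^Q(X;X_1,\dots,X_j)=\sum_{X',X'_1,\dots,X'_j}Q[X,X']\,\theta(X';X'_1,\dots,X'_j)\prod_iQ^{-1}[X'_i,X_i].$$

When we sum over the labellings of a shape, $Q^{-1}$ and $Q$ cancel along each edge. So the weight of every shape is unchanged. The passage from $p$ to the bottom-up parameters is the diagonal case $Q[X,X]=\mathbb E(X)$.

The same cancellation gives $Y^Q=Q_0Y$ and $\Lambda^Q=Q_0\Lambda$. The matrices $\Theta$, $J$ and $Z$ are transformed by applying $Q$ or $Q^{-1}$ to each nonterminal in their indices, including those inside connectives. In particular their ranks are preserved. If $Q_0=\mathbf 1$, then $\Theta^Q=\Theta Q_2^{-1}$ and $J^Q=Q_2J$.

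## 6 Structural conditions

**Lemma 6.1.** *Equation (1) holds for every probabilistic grammar of finite expected size. If the grammar is sister independent, then $M$ has rank $2n$ and (2) holds.*

*Proof.* Each branching node of a derivation supplies daughters to one node of the derived tree, namely the foot of the yield of its first daughter. Every internal node of the derived tree starts as the foot of a lexical stub and receives its daughters exactly once. So $M(s,t)$ is the total weight of derivations with one marked branching node that supplies daughters whose final subtrees are $s$ and $t$. There are three cases.

If the marked production is $A\to F(B,C)$, then $s$ and $t$ are the yields of $B$ and $C$. These derivations contribute $\sum_{B,C}D[B,C]Y_B(s)Y_C(t)$, where

$$D[B,C]=\sum_{A,F}\theta(A\to F(B,C))\,\mathbb E(F).$$

If it is $F\to G(B,H(x,x))$, then $s$ is the yield of $B$. The subtree $t$ is the yield of $H$ with its gaps filled, and is determined by the context of this occurrence of $B$. By definition the contexts that give $t$ have total weight $L_B(t)$. The contribution is therefore $\sum_BY_B(s)L_B(t)$.

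Right adjunction likewise contributes $\sum_BR_B(s)Y_B(t)$. This proves (1), which we can write as

$$M=\begin{bmatrix}Y\\R\end{bmatrix}^{\top}\begin{bmatrix}D&\mathbf 1\\ \mathbf 1&0\end{bmatrix}\begin{bmatrix}Y\\L\end{bmatrix}. \tag{3}$$

The middle factor is always invertible, and its inverse has norm at most $1+\|D\|$. Under sister independence the outer factors have rank $2n$. Hence $\mathrm{row}(M)=\mathrm{row}[Y;L]$ and $\mathrm{row}(M^\top)=\mathrm{row}[Y;R]$. By independence again, these intersect in $\mathrm{row}(Y)$. ∎

The next two lemmas hold for arbitrary real weights. Put $\Phi=\Theta J$, so that

$$\Phi_{ABC}(w)=\sum_F\theta(A\to F(B,C))J_F(w).$$

**Lemma 6.2.** *In a lexically independent grammar, the values of $Y$ and $Y_S$ on $T$ determine $\Phi$ on $W$.*

*Proof.* Take a tree $t$ of size between 1 and $d$, and write $t\langle z_1,\dots,z_j\rangle$ for $t$ with its leaves relabelled $z_1,\dots,z_j$. Each terminal leaf is introduced by some production $B\to a$, so

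$$Y_A(t\langle a_1,\dots,a_j\rangle)=\sum_{B_1,\dots,B_j}Y_A(t\langle B_1,\dots,B_j\rangle)\prod_i\Lambda[B_i,a_i].$$

Since $\Lambda\Lambda^+=\mathbf 1$,

$$Y_A(t\langle B_1,\dots,B_j\rangle)=\sum_{a_1,\dots,a_j}Y_A(t\langle a_1,\dots,a_j\rangle)\prod_i\Lambda^+[a_i,B_i]. \tag{4}$$

This gives $Y_A(w[B,C])$ for every $w\in W$.

A derivation of $w[B,C]$ from $A$ begins with a substitution. Classify these derivations by the node of $w$ that is the foot of the substitution's rank 2 nonterminal. Those in which it is the last node have weight $\Phi_{ABC}(w)$. Otherwise $w=u\gamma v$, that nonterminal derives $u$, and $v[B,C]$ is a constituent. Therefore

$$\begin{aligned}\Phi_{ABC}(w)=Y_A(w[B,C])&-\sum_{w=u(\text{left},B')v}\ \sum_{C'}\Phi_{AB'C'}(u)\,Y_{C'}(v[B,C])\\&-\sum_{w=u(\text{right},C')v}\ \sum_{B'}\Phi_{AB'C'}(u)\,Y_{B'}(v[B,C]).\end{aligned} \tag{5}$$

Each $u$ is shorter than $w$, so this determines $\Phi$ recursively. ∎

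Let $\Psi[F,G\gamma H]=\theta(F\to G\gamma H)$ be the matrix of adjunction parameters.

**Lemma 6.3.** *In a product independent grammar, $J$ has rank $m$ and $\Psi=JZ^+$.*

*Proof.* A relation $\sum_Gy_GJ_G=0$ on $W$ gives $\sum_Gy_GZ_{G\gamma H}=0$ on $W$ for any $\gamma$ and $H$, so $y=0$.

Splitting a derivation at its first production shows that the columns of $J$ and $\Psi Z$ agree on words of size at least 2. The columns of $Z$ for words of size 1 are zero. Hence $JZ^\top=\Psi ZZ^\top$, and $ZZ^\top$ is invertible. ∎

*Proof of Theorem 3.5(1).* Mark the quantities of the second grammar with a star. It has the same sister matrix, of rank $2n$. Its factorisation (3) forces $n^*=n$, and forces both outer factors to have rank $2n$. Thus $Y^*$ has rank $n$, and its rows lie in $\mathrm{row}(M)\cap\mathrm{row}(M^\top)=\mathrm{row}(Y)$. After a change of basis at rank 0 we have $Y^*=Y$. Then $\Lambda^*=\Lambda$, since these are the columns indexed by leaves.

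By Lemma 6.2, $\Theta^*J^*=\Theta J$. This matrix has rank $m$, by head independence and Lemma 6.3. So $m^*=m$, and the two factorisations differ by an invertible $m\times m$ matrix. After a change of basis at rank 2 we have $\Theta^*=\Theta$ and $J^*=J$. Then $Z^*=Z$, and Lemma 6.3 gives $\Psi^*=\Psi$. The remaining parameters are $\theta(F\to f(x,x))=J_F(f)$ and $\theta(S\to a)=\mathbb P(a)$, which also agree. ∎

## 7 Algorithm

The learner replaces $M$, $\mathbb P$ and $\mathbb E$ by sample averages. It is not told $n$, $m$ or $K$.

**Algorithm A.** *Input:* $N$ trees, the size $d$, and the ranks, if any, at which the grammar is anchored. Put $\tau=N^{-1/4}$.

1. Estimate $M$ on $T\times T$, $\mathbb P$ on $T$, and $\mathbb E(a)$ for each $a\in\Sigma$.
2. Let $P_1,P_2$ be the orthogonal projections onto the right and left singular vectors of $M$ with singular values above $\tau$. Let the rows of $Y$ be an orthonormal basis for the span of the eigenvectors of $\Delta=(\mathbf 1-P_1)+(\mathbf 1-P_2)$ with eigenvalues at most $\tau$.
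3. Let $\Lambda$ be the leaf columns of $Y$, and let $Y_S=\mathbb P$. Compute $\Phi$ by (4) and (5).
4. Let the columns of $\Theta$ be the left singular vectors of $\Phi$ with singular values above $\tau$. Put $J=\Theta^\top\Phi$.
5. Compute $Z$ from $J$, and put $\Psi=JZ^+$. Take $\Theta$, $\Psi$, $\Lambda$, $J_F(f)$ and $\mathbb P(a)$ as the parameters.
6. For each anchored rank $k$, divide each column $a$ of the lexical matrix of that rank by $\mathbb E(a)$. Select as many columns as there are rows by *successive projection*: repeatedly choose the longest column and project all columns orthogonally to it. Let $\hat Q_k$ consist of the selected columns as they were before projection, and change basis by $\hat Q_k^{-1}$.
7. If both ranks are anchored, delete the productions with parameter below $\tau$.

For fixed $d$ every matrix has dimensions polynomial in $|\Sigma|$. So the algorithm uses polynomially many arithmetic operations and singular value decompositions.

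### 7.1 Estimators

We use two standard perturbation facts (Stewart and Sun, 1990) and one result on successive projection. In (a) and (b), $\sigma$ is the least nonzero singular value of a matrix $X$, and $\|\hat X-X\|\le\eta$.

**(a)** If $\eta<\tau<\sigma/4$, then $\hat X$ has exactly $\operatorname{rank}X$ singular values above $\tau$. The projections onto the corresponding singular subspaces are within $2\eta/\sigma$ of those for $X$. Any orthonormal basis of such a subspace, or of its orthogonal complement, is within $3\eta/\sigma$ of an orthonormal basis of the true space.

**(b)** If $X$ has full row rank and $\eta\le\sigma/2$, then $\|\hat X^+-X^+\|\le4\eta/\sigma^2$.

**(c)** (Gillis and Vavasis, 2014, Theorem 3.) There is an absolute constant $c_0$ with the following property. Let $Q$ be an invertible $r\times r$ matrix with least singular value $\sigma$ and condition number $\kappa$. Take columns $Qh$, where each $h$ is nonnegative with sum at most 1, and every standard basis vector occurs as an $h$. Perturb each column by at most $\eta\le\sigma/(c_0\sqrt r\,\kappa^2)$. Then the $r$ columns selected by successive projection are, in some order, within $c_0\kappa^2\eta$ of the columns of $Q$.

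*Proof of Theorem 3.5(2) and (3).* Call a quantity *bounded* if its norm is at most $K^{O(1)}$, with the exponent depending only on $d$. All the true matrices are bounded. Indeed, their dimensions are bounded; the entries of $L$ and $R$ are at most 1; those of $M$ and $D$ are controlled by the expected size and the parameters; and the others are sums of boundedly many products of $O(d)$ parameters.

*Step 1.* Each estimate averages a count that is at most the number of nodes in the tree, so it has variance at most $K/N$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all the errors are at most $\eta=K^{O(1)}/\sqrt{N\delta}$. Assume this event, and call an error *small* if it is at most $K^{O(1)}\eta$.

For a large enough $c$, the bound on $N$ makes each small error below less than $\min(\epsilon,\tau)$, and makes $\tau\le K^{-c/4}$. So (a), (b) and (c) apply whenever the relevant $1/\sigma$ is bounded.

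*Step 2.* By (3), the least nonzero singular value of $M$ is at least $K^{-2}/(1+\|D\|)$. Hence $P_1$, $P_2$ and $\Delta$ have small errors. By (2), the kernel of the true $\Delta$ is $\mathrm{row}(Y)$. We need a lower bound on its nonzero eigenvalues.

Let $v$ be a unit row vector orthogonal to $\mathrm{row}(Y)$. Write

$$v=yY+lL+e=y'Y+rR+e',$$

with $e\perp\mathrm{row}(M)$ and $e'\perp\mathrm{row}(M^\top)$. Then $e'-e=(y-y',\,l,\,-r)[Y;L;R]$, so $\|l\|\le K(\|e\|+\|e'\|)$. It follows that

$$1=\langle v,lL+e\rangle\le(1+K\|L\|)(\|e\|+\|e'\|),$$

and therefore

$$v\Delta v^\top=\|e\|^2+\|e'\|^2\ge\tfrac12(1+K\|L\|)^{-2}.$$

By (a), the computed matrix has $n$ rows and is within a small error of an orthonormal basis $Y^\circ=Q_0Y$ of $\mathrm{row}(Y)$. Both $Q_0=Y^\circ Y^+$ and $Q_0^{-1}=Y(Y^\circ)^\top$ are bounded. Use $\circ$ for the target after this change of basis at rank 0. By Section 5.2, the matrices $\Lambda^\circ,\Theta^\circ,J^\circ,Z^\circ$ and their pseudoinverses are bounded.

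*Step 3.* By (b), the pseudoinverse of $\Lambda^\circ$ is computed with small error. Equations (4) and (5) express $\Phi^\circ$ as a polynomial in bounded quantities, with boundedly many terms and with degree depending only on $d$. So $\Phi^\circ$ is computed with small error.

*Step 4.* The matrix $\Phi^\circ=\Theta^\circ J^\circ$ has rank $m$, and its least nonzero singular value is at least the product of those of its factors. By (a), the computed $\Theta$ is within a small error of a matrix $\Theta'$ whose orthonormal columns span the column space of $\Theta^\circ$. Put $Q_2=(\Theta')^\top\Theta^\circ$. This has the same singular values as $\Theta^\circ$, so it and its inverse are bounded. Moreover

$$\Theta'=\Theta^\circ Q_2^{-1}=\Theta^Q,\qquad(\Theta')^\top\Phi^\circ=Q_2J^\circ=J^Q.$$

*Step 5.* The matrix $Z^Q$ is quadratic in $J^Q$ and has a bounded pseudoinverse. By (b) and Lemma 6.3, $\Psi^Q$ is computed with small error. All the computed parameters are now within a small error of $\theta^Q$. Changing basis by $Q^{-1}$ keeps the errors small, which proves part 2.

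*Steps 6 and 7.* In the bottom-up parameterisation, a lexical parameter is the expected count of its production. So column $a$ of the target's lexical matrix of rank $k$, divided by $\mathbb E(a)$, is nonnegative with sum at most 1, and is a standard basis vector when $a$ is an anchor. The corresponding column for $\theta^Q$ is $Q_k$ times this vector. As $\mathbb E(a)\ge1/K$, the division keeps errors small.

By (c), $\hat Q_k$ is within a small error of $Q_k$ with its columns permuted. Changing basis by $\hat Q_k^{-1}$ thus undoes $Q_k$, up to a renaming and a small error. If this is done at both ranks, absent productions have estimates below $\tau$ and present ones have estimates above $1/K-\tau>\tau$. Step 7 then keeps exactly the productions of $\mathcal G$. ∎

## 8 Almost all grammars

In this section the weights are the probabilities $p$. This only rescales rows and columns of our matrices, so the four conditions are unaffected. Call $p$ *subcritical* if its mean offspring matrix has spectral radius below 1; here we allow zero probabilities. For the productions of Theorem 3.6, a positive $p$ gives finite expected size exactly when it is subcritical.

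**Lemma 8.1.** *The entries of $Y,L,R,\Lambda,\Theta$ and $Z$ are rational functions of $p$ whose denominators do not vanish at any subcritical $p$.*

*Proof.* All but $L$ and $R$ are polynomials. Let $U_F(s,t)$ be the expected number of occurrences of $F$ whose gaps are eventually filled by $s$ and $t$. Put

$$\Gamma_{FH}(t)=\sum\Pr(H\text{ derives }z)\,U_F(t_1,t_2),$$

where the sum is over the ways of writing $t$ as a stub $z$ filled by $t_1,t_2$. Then

$$L_B(t)=\sum_{F,G,H}p(F\to G(\text{left},B)H)\,\Gamma_{FH}(t), \tag{6}$$

and $R_B$ satisfies the same equation with right in place of left. Classifying the occurrences of $F$ by the production that introduces them gives

$$\begin{aligned}U_F(s,t)={}&\sum_{A,B,C}\mathbb E(A)\,p(A\to F(B,C))\,Y_B(s)Y_C(t)\\&+\sum_{F',B,H}p(F'\to F(\text{left},B)H)\,Y_B(s)\Gamma_{F'H}(t)\\&+\sum_{F',B,H}p(F'\to F(\text{right},B)H)\,\Gamma_{F'H}(s)Y_B(t)\\&+\sum_{F',G,\gamma}p(F'\to G\gamma F)\,U_{F'}(s,t).\end{aligned}$$

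The numbers $\mathbb E(A)$ are entries of the inverse of $\mathbf 1$ minus the mean matrix. The second and third lines involve $U$ only on smaller pairs of trees. The coefficients in the last line form a nonnegative matrix dominated by a principal submatrix of the mean matrix, so its spectral radius is below 1. We can therefore solve for $U(s,t)$ by Cramer's rule, and the claim follows by induction on size. ∎

By (6), the rows of $L$ and $R$ lie in the span of the $m^2$ functions $\Gamma_{FH}$. This is why sister independence requires $m^2\ge2n$.

*Proof of Theorem 3.6.* Each condition says that some minor of a matrix is nonzero. A rational function that is not identically zero vanishes on a null set. By Lemma 8.1 it is therefore enough to give, for each condition separately, one subcritical $p$ that satisfies it.

Unless we say otherwise, $B_i$ uses only $B_i\to b_i$, each nonterminal of rank 2 uses only a lexical production, and $S$ uses any one production. Fix a nonterminal $G$, which will use only $G\to f(x,x)$.

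*Lexical independence.* The default assignment suffices.

*Head independence.* Since $m\le n^3$, we can give each $F$ its own triple $(A,B,C)$ of nonterminals from $V^{(0)}$. Give these $m$ substitutions $A\to F(B,C)$ positive probabilities with total at most $1/4$, reducing the lexical probabilities accordingly. The result is subcritical, and the corresponding rows of $\Theta$ form a nonsingular diagonal matrix.

*Sister independence.* Let $q=\lceil\sqrt{2n}\,\rceil$, so that $q\le n$. Since $m>2q$, there are distinct nonterminals $F_1,\dots,F_q,H_1,\dots,H_q$ other than $G$. Assign distinct pairs $(i_\gamma,j_\gamma)\in\{1,\dots,q\}^2$ to the $2n$ connectives. Give positive probability to

$$S\to F_i(B_i,B_i),\qquad F_{i_\gamma}\to G\,\gamma\,H_{j_\gamma},\qquad H_j\to G\,(\text{left},B_j)\,G$$

for all $i$, $\gamma$ and $j$. Let $S$ and the $H_j$ use nothing else, and let any remaining probability of $F_i$ be lexical. There is no recursion, so $p$ is subcritical.

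The nonterminal adjoined by the production for $\gamma$ always has the sister

$$t_\gamma=f(b_{j_\gamma},f(b_{i_\gamma},b_{i_\gamma})).$$

These trees are distinct and have size 2. A nonterminal adjoined by the production of some $H_j$ has a sister of size 1. Each $Y_{B_i}$ is supported on the leaf $b_i$. So the columns $b_1,\dots,b_n$ and $t_\gamma$ of $[Y;L;R]$ form a nonsingular diagonal matrix.

*Product independence.* Single out two connectives $\alpha$ and $\omega$. Let $\mathcal X$ consist of $m-1$ shortest strings over the other $2n-2$ connectives, breaking ties arbitrarily. This set contains the empty string $\lambda$ and is closed under suffixes. Its strings have length at most 3, because $(2n-2)^3\ge n^3\ge m$.

Name the nonterminals of rank 2 other than $G$ as $H_v$, for $v\in\mathcal X$. Let them use only

$$H_\lambda\to G\alpha H_\lambda,\qquad H_\lambda\to G\omega G,\qquad H_{\gamma v}\to G\gamma H_v,$$

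where the first two have probability $1/2$ each. This is subcritical.

Omit the letters $f$ from spine words. Then $J_G$ is supported on the empty string, and $J_{H_v}$ has support $v\alpha^*\omega$. The table gives the support of each row of $Z$, and a test column in that support.

| Row | Support | Test column |
|---|---|---|
| $H_v\,\gamma\,H_{v'}$ | $v\alpha^*\omega\,\gamma\,v'\alpha^*\omega$ | $v\alpha\omega\gamma v'\omega$ |
| $H_v\,\gamma\,G$ | $v\alpha^*\omega\,\gamma$ | $v\alpha\omega\gamma$ |
| $G\,\gamma\,H_v$ | $\gamma\,v\alpha^*\omega$ | $\gamma v\omega$ |
| $G\,\gamma\,G$ | $\gamma$ | $\gamma$ |

Different rows of the same type have disjoint supports, since $v$ and $v'$ contain neither $\alpha$ nor $\omega$. Also, no test column lies in the support of a row of a later type:

- A test column of the first type has at least two letters after its first $\omega$, whereas words of the second type have exactly one.
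- Test columns of the first two types contain an $\omega$ that is neither first nor last, and words of the third type do not.
- Test columns of the first three types have length at least 2, whereas words of the fourth type have length 1.

The test columns therefore form a triangular submatrix of $Z$ with positive diagonal. They have at most 10 connectives, and so size at most 11. ∎
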